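\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sm}{\operatorname{sm}}
\newcommand{\Diff}{\operatorname{Diff}}

\begin{document}
\title{The Minimax Cost of Data Heterogeneity in Two-Query Distributed Zeroth-Order Optimization on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed zeroth-order (ZO) optimization, $N$ agents minimize the average of their smooth non-convex costs using function values alone. For a budget of two queries per agent and round, Su, Tong and Sun gave a guarantee whose error floor is proportional to the gradient heterogeneity $\zeta^2$. We remove this floor and determine the best possible dependence on $\zeta$. Our algorithm works on a ball of $n$ agents and trades the size of the ball against a bias $\zeta^2(N-n)/n$. We prove that its rate is minimax optimal among randomized algorithms, up to a power of $\log N$, on every connected graph and for every $\zeta$, under explicit conditions on the dimension and the horizon. In two natural cases the bounds match up to constants. The main new tool is a hard instance that can tell from a query point which part of the network produced it. It shows that heterogeneity far below the target accuracy can still force long-range communication throughout the run. On a cycle this gives a new regime with optimal error of order $\zeta\sqrt{N/T}$.
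\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} optimization asks $N$ agents, each of which knows one cost $f_i$ and talks only to its neighbors in a graph, to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}F(x)=\frac1N\sum_{i=1}^N f_i(x).
\end{equation}
Suppose that the costs are $L$-smooth and non-convex and that the initial gap is $\Delta$, and measure the error by the squared gradient norm. If gradients are available and the costs may differ arbitrarily, the optimal error after $T$ rounds on the worst graph with mixing parameter $\rho$ is of order $L\Delta/(T\sqrt{1-\rho})$, up to logarithms \cite{SunHong,LuDeSa,Yuan,Luo}.

When only function values are available, the dimension enters. Tang \textit{et al.} \cite{Tang} obtained error $\tilde{\mathcal O}(\sqrt{d/T})$ after $T$ queries per agent with a two-point estimator, and $\mathcal O(d/T)$ with a $2d$-point estimator. Mu \textit{et al.} \cite{Mu} reached $\mathcal O(dL\Delta/((1-\rho)^2T))$ with a constant expected number of queries per round. On a single machine, SPIDER-SZO \cite{Fang} improves on full finite differences by a factor $\sqrt N$. Su, Tong and Sun \cite{Su} assume that the local gradients deviate from $\nabla F$ by at most $\zeta$ in root mean square. For their two-query method ZO-MGT, with step size $\eta$, momentum $\beta$ and radius $\mu$, their main theorem states the bound
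\begin{equation}\label{eq:su}
\mathcal O\Big(\frac1{\eta T}+\mu^2L^2d^3+\frac{(1-\beta)^2d\,\zeta^2}{N}\Big).
\end{equation}

Known lower bounds do not say how much of this dependence on $\zeta$ is necessary. The network bounds of \cite{SunHong,LuDeSa,Yuan} do not restrict $\zeta$. Patel \textit{et al.} \cite{Patel} do restrict it, and obtain $\min\{\zeta^2,L\Delta\}/R$ for zero-respecting gradient methods with $R$ global synchronizations. Xia and Yuan \cite{Xia} prove the rate $dL\Delta/T$ for the exact values of a single function, in a dimension that exceeds the number of descent stages. Peng \textit{et al.} \cite{Peng} show that the factor $\sqrt N$ is optimal for finite sums with gradient access. None of these works relates $\zeta$ to the geometry of the graph.

In this paper we identify the optimal error as
\begin{equation}\label{eq:psi}
\Psi_T=\min_{S}\Big\{\frac{L\Delta}{T}\Big(1+\bar D_S+\frac d{|S|}\Big)+\frac{N-|S|}{|S|}\,\zeta^2\Big\}
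+\min\Big\{\frac{dL\Delta}{\sqrt N\,T},\ \Big(\frac{d\zeta L\Delta}{NT}\Big)^{2/3}\Big\}.
\end{equation}
Here $S$ ranges over the balls of the graph, and $\bar D_S$ is the mean distance from the center of $S$ to its members. Our contributions are as follows.
\begin{enumerate}
\item We give a two-query algorithm with error $\mathcal O(\Psi_T)$. With one choice of parameters it has no heterogeneity floor and needs no heterogeneity assumption. Its smoothing term is $\mu^2L^2d$ (Theorem~\ref{thm:upper}).
\item We prove that no randomized algorithm improves on $\Psi_T$ by more than a power of $\log N$, on any connected graph and for any $\zeta$, once the dimension and the horizon are large enough (Theorem~\ref{thm:main}). The principal novelty is that the trade-off between radius and bias in \eqref{eq:psi} is unavoidable.
\item We show that the factor $(1-\beta)^2$ in \eqref{eq:su} is not valid. The floor of ZO-MGT can be of order $(1-\beta)d\zeta^2/N$ or larger (Proposition~\ref{prop:mgt}).
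\end{enumerate}

Several ingredients are borrowed. The recursive estimator comes from SARAH and SPIDER \cite{Nguyen,Fang}, and differences of cube averages are classical \cite{Ermoliev}. Delayed aggregation along a tree appears in \cite{Agarwal,Vogels}. Tyurin and Richt\'arik \cite{Tyurin} use only nearby workers when the data are homogeneous. Hidden random directions and a bounded radial map go back to \cite{Carmon}. Separate variables for recording progress and for searching, and nested chains, are used in \cite{Xia}, and hierarchical low-dimensional instances in \cite{Ou}. Lemma~\ref{lem:noisy} is a Gaussian, function-value version of the weak hiding of \cite{Peng}. An iterate that betrays the data which produced it appears, in a different problem, in \cite{Amir}.

Section II states the model and the algorithm. Section III proves the upper and lower bounds. Section IV works out two examples, and Section V concludes.

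\section{Problem and Algorithm}

\subsection{Notation}
The agents form the vertex set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of a graph $\mathcal G$ with hop distance $\dist$ and diameter $D$. The ball with center $o$ and integer radius $r\ge0$ is $\B(o,r)$, and $n(r)=\max_o|\B(o,r)|$. For $S=\B(o,r)$ we put $\bar D_S=|S|^{-1}\sum_{i\in S}\dist(o,i)$, and we may always take $r\le D$.

Norms are Euclidean or spectral unless marked, and $\|g\|_{C^2}=\sup_z\max\{|g(z)|,\|\nabla g(z)\|,\|\nabla^2g(z)\|\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are fixed.

\subsection{Problem Formulation}
We use the assumptions of \cite{Su}, with the common initial point $0$. No mixing matrix is needed.

\begin{assumption}\label{as:1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
$F(0)-\inf F\le\Delta$.
\end{assumption}
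\begin{assumption}
$\mathcal G$ is undirected and connected.
\end{assumption}
\begin{assumption}\label{as:4}
$\frac1N\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$ for every $x$, where $\zeta>0$.
\end{assumption}

In one \emph{round}, each agent evaluates its own cost at two points and then sends messages to its neighbors. The minimax error is
\[
\mathcal R_T=\inf\ \sup\ \E\|\nabla F(\hat x)\|^2 .
\]
The infimum is over measurable randomized $T$-round algorithms with output $\hat x$, and the supremum is over costs that satisfy Assumptions \ref{as:1}--\ref{as:4}.

\begin{remark}
The algorithms in this definition may know $\mathcal G,L,\Delta,\zeta$, share a random seed and send messages of any length. The output may depend on the records of all agents. In particular, it may be the network average at a random iteration, which is the criterion of \cite{Su}. Our own algorithm uses private randomness and sends at most one vector per round along each direction of an edge.
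\end{remark}

\subsection{Algorithm Description}
Fix a ball $S=\B(o,r)$ and a breadth-first spanning tree of $S$ rooted at $o$. Write $n=|S|$ and $D_i=\dist(o,i)$, and fix a batch size $b\in\{1,\dots,d\}$.

\textit{1) Zeroth-Order Estimation:} Let $u$ be uniform on $[-1,1]^d$, and let $u^{j,\pm}$ be $u$ with its $j$th entry replaced by $\pm1$. Define
\[
\Diff_i(x;j,u)=\frac{f_i(x+\mu u^{j,+})-f_i(x+\mu u^{j,-})}{2\mu}\,e_j .
\]
For anchors $a\in\{0,b,2b,\dots\}$ and steps $k\ge1$, let
\[
\hat g_{a,i}=\frac db\sum_{j\in\mathcal I}\Diff_i(x_a;j,u_{(j)}),\qquad
\hat c_{k,i}=d\,\big[\Diff_i(x_k;j,u)-\Diff_i(x_{k-1};j,u)\big].
\]
Here $\mathcal I$ is a uniform $b$-subset of the coordinates, and $j$ in the second formula is a uniform coordinate. These choices and the vectors $u,u_{(j)}$ are drawn independently for each estimator. The local gradient estimate is
\begin{equation}\label{eq:m}
m_{k,i}=\hat g_{a(k),i}+\sum_{t=a(k)+1}^k\hat c_{t,i},\qquad a(k)=\max\{0,\ b\lfloor k/b\rfloor-b\}.
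\end{equation}
The anchor lags by one block, so its $b$ terms can be evaluated one per step. For $k<0$ we put $x_k=0$ and $m_{k,i}=\hat g_{0,i}$.

\textit{2) Pipelined Aggregation:} Iterates travel down the tree while partial sums travel up, and the root never waits for fresh sums. Algorithm~\ref{alg} gives the details. With running sums in \eqref{eq:m}, each agent stores $\mathcal O(d)$ numbers.

\begin{algorithm}[ht]
\caption{Pipelined Zeroth-Order Descent on a Ball}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Ball $S=\B(o,r)$, batch size $b$, step size $\eta$, radius $\mu$, number of steps $K$.
\STATE \textbf{Initialize:} $x_0=0$. Each $i\in S$ computes $\hat g_{0,i}$. Sums are passed up the tree, and for $k<0$, $y_{k,i}$ denotes the sum of $\hat g_{0,j}$ over the subtree of $i$.
\FOR{$k=0,\dots,K-1$, at each agent $i\in S$ once it has $x_k$}
\STATE If $k\ge1$, compute $\hat c_{k,i}$. If $k\ge b$, evaluate the next term of $\hat g_{b\lfloor k/b\rfloor,i}$.
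\STATE $y_{k,i}\leftarrow m_{k,i}+\sum_{j\text{ child of }i}y_{k-2,j}$
\STATE Send $x_k$ to the children and $y_{k,i}$ to the parent.
\STATE If $i=o$, set $x_{k+1}\leftarrow x_k-\eta\,y_{k,o}/n$.
\ENDFOR
\STATE \textbf{Output:} a uniformly random one of $x_0,\dots,x_{K-1}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We first describe the dynamics and the estimators (Lemmas \ref{lem:dyn} and \ref{lem:est}), bound the accumulated error (Lemma~\ref{lem:err}) and derive the convergence rate (Theorem~\ref{thm:upper}). For the converse, we show how to chain many copies of a small obstacle (Lemma~\ref{lem:chain}). We then build one obstacle that costs queries (Lemma~\ref{lem:noisy}) and one that costs communication (Lemma~\ref{lem:mark}). Theorem~\ref{thm:main} combines these results.

\subsection{Preliminaries and Auxiliary Variables}

\begin{lemma}\label{lem:dyn}
The root obtains $x_0,\dots,x_K$ within $b+r+3K$ rounds, and
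\[
x_{k+1}=x_k-\eta\bar m_k,\qquad \bar m_k:=\frac1n\sum_{i\in S}m_{k-2D_i,i}.
\]
\end{lemma}
\begin{IEEEproof}
Initialization takes $b+r$ rounds. A step needs at most six queries, so group the later rounds into slots of three, and let agent $i$ perform step $k$ in slot $k+D_i$. In the preceding slot its parent performed step $k$ and its children performed step $k-2$, so all its inputs are available. By induction from the leaves, $y_{k,i}$ is the sum of $m_{k-2(D_j-D_i),j}$ over the agents $j$ in the subtree of $i$. Take $i=o$.
\end{IEEEproof}

Let $\tilde f_i(x)=\E f_i(x+\mu u)$, $\tilde F=\frac1N\sum_i\tilde f_i$ and $\delta_\mu^2=\mu^2L^2d$. By Jensen's inequality the $\tilde f_i$ satisfy Assumptions \ref{as:1} and \ref{as:4}. Since $\E u=0$ and $\E\|u\|^2=d/3$,
\begin{equation}\label{eq:smooth}
\|\nabla\tilde F-\nabla F\|^2\le\delta_\mu^2/3,\qquad \tilde\Delta:=\tilde F(0)-\inf\tilde F\le\Delta+\delta_\mu^2/(3L).
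\end{equation}

\begin{lemma}\label{lem:est}
For fixed iterates, $\E\hat g_{a,i}=\nabla\tilde f_i(x_a)$ and $\E\hat c_{k,i}=\nabla\tilde f_i(x_k)-\nabla\tilde f_i(x_{k-1})$. Moreover,
\[
\E\|\hat g_{a,i}-\nabla\tilde f_i(x_a)\|^2\le\frac{d-b}b\|\nabla\tilde f_i(x_a)\|^2+\frac db\delta_\mu^2,\qquad
\E\|\hat c_{k,i}\|^2\le dL^2\|x_k-x_{k-1}\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
By the fundamental theorem of calculus, $\Diff_i(x;j,u)=X_j(x)e_j$, where $X_j(x)$ is the conditional expectation of $\partial_jf_i(x+\mu u)$ given all entries of $u$ but the $j$th. This gives both means. Jensen's inequality gives
\[
\E\|\hat c_{k,i}\|^2=d\sum_j\E\big(X_j(x_k)-X_j(x_{k-1})\big)^2\le d\,\E\|\nabla f_i(x_k+\mu u)-\nabla f_i(x_{k-1}+\mu u)\|^2,
\]
and the second bound follows. The $j$th entry of $\hat g_{a,i}$ has variance $\frac{d-b}b(\E X_j)^2+\frac db\operatorname{Var}X_j$. Finally, $\sum_j\operatorname{Var}X_j\le\E\|\nabla f_i(x_a+\mu u)-\nabla f_i(x_a)\|^2\le\delta_\mu^2$.
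\end{IEEEproof}

\subsection{Cumulative Error Bounds}
Put $\mathsf G=\sum_{k=0}^{K-1}\E\|\nabla\tilde F(x_k)\|^2$ and $\mathsf M=\sum_{k=0}^{K-1}\E\|\bar m_k\|^2$, and define
\[
Q=1+\bar D_S+\sqrt{\frac{db}n},\qquad
\mathcal T=\frac{N-n}n\zeta^2+\frac{N(d-b)}{n^2b}\zeta^2+\mu^2L^2d .
\]

\begin{lemma}\label{lem:err}
If $b\ge\min\{d,24d/n\}$ and $K\ge b+r$, then
\[
\sum_{k=0}^{K-1}\E\|\bar m_k-\nabla\tilde F(x_k)\|^2\le\tfrac12\mathsf G+18Q^2L^2\eta^2\mathsf M+24QL\tilde\Delta+18K\mathcal T .
\]
\end{lemma}
\begin{IEEEproof}
Let $e_{k,i}=m_{k,i}-\nabla\tilde f_i(x_k)$. The error $\bar m_k-\nabla\tilde F(x_k)$ is the sum of a noise term, a delay term and a bias term:
\[
\frac1n\sum_{i\in S}e_{k-2D_i,i}
+\frac1n\sum_{i\in S}\big(\nabla\tilde f_i(x_{k-2D_i})-\nabla\tilde f_i(x_k)\big)
+\frac1N\sum_{i\in\mathcal V}\Big(\frac Nn\mathbf 1_{i\in S}-1\Big)\big(\nabla\tilde f_i(x_k)-\nabla\tilde F(x_k)\big).
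\]
By the Cauchy--Schwarz inequality, the squared bias is at most $\zeta^2(N-n)/n$. The delay term has norm at most $\frac{L\eta}n\sum_{i\in S}\sum_{t=1}^{\min\{k,2D_i\}}\|\bar m_{k-t}\|$. By Minkowski's inequality, its expected squares sum to at most $4\bar D_S^2L^2\eta^2\mathsf M$.

For the noise, regard the randomness of $\hat c_{t,i}$ and $\hat g_{t,i}$ as drawn at index $t$. The point $x_t$ depends only on smaller indices. Hence the centered versions of all these estimators are pairwise orthogonal. In agent $i$'s contributions to $\bar m_0,\dots,\bar m_{K-1}$, each increment occurs at most $2b$ times and the anchor $0$ at most $2b+2D_i$ times. The other anchors that occur form a set $\mathcal A\subset[b,K-b)$, and each occurs at most $b$ times. Write $\sigma_{a,i}^2=\E\|\hat g_{a,i}-\nabla\tilde f_i(x_a)\|^2$. The expected squares of the noise then sum to at most
\begin{equation}\label{eq:noise}
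\frac{2db}nL^2\eta^2\mathsf M+\frac1{n^2}\sum_{i\in S}\Big[(2b+2D_i)\sigma_{0,i}^2+b\sum_{a\in\mathcal A}\sigma_{a,i}^2\Big].
\end{equation}
Let $\vartheta=(d-b)/(nb)$. The hypothesis on $b$ gives $\vartheta\le1/24$ and $d/n\le b$. By Lemma~\ref{lem:est},
\[
\sigma_{a,i}^2\le2n\vartheta\,\E\|\nabla\tilde f_i(x_a)-\nabla\tilde F(x_a)\|^2+2n\vartheta\,\E\|\nabla\tilde F(x_a)\|^2+n\delta_\mu^2 .
\]
Since $2b+2r+b|\mathcal A|\le3K$, the first and third terms contribute at most $6K\vartheta N\zeta^2/n+3K\delta_\mu^2$ to \eqref{eq:noise}. At $a=0$, the bound $\|\nabla\tilde F(0)\|^2\le2L\tilde\Delta$ shows that the middle term contributes at most $8(d/n+\bar D_S)L\tilde\Delta\le8QL\tilde\Delta$. For $a\in\mathcal A$, smoothness gives
\[
b\|\nabla\tilde F(x_a)\|^2\le2\sum_{k=a}^{a+b-1}\big(\|\nabla\tilde F(x_k)\|^2+L^2\eta^2b^2\|\bar m_k\|^2\big).
\]
So the middle term at these anchors contributes at most $4\vartheta\mathsf G+4(db/n)L^2\eta^2\mathsf M$. Adding the three parts of the error and multiplying by $3$ proves the claim.
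\end{IEEEproof}

\subsection{Global Convergence Rate}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:1}--\ref{as:4} hold. If $b\ge\min\{d,24d/n\}$, $K\ge b+r$ and $\eta=1/(6LQ)$, then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(x_k)\|^2\le\frac{144\,QL\Delta}{K}+170\,\mathcal T .
\end{equation}
If $S=\mathcal V$ and $b=d$, then $\mathcal T=\mu^2L^2d$ and Assumption~\ref{as:4} is not needed.
\end{theorem}
\begin{IEEEproof}
Since $\eta\le1/(2L)$, smoothness and polarization give the standard inequality
\[
\tilde F(x_{k+1})\le\tilde F(x_k)-\frac\eta2\|\nabla\tilde F(x_k)\|^2-\frac\eta4\|\bar m_k\|^2+\frac\eta2\|\bar m_k-\nabla\tilde F(x_k)\|^2 .
\]
Sum over $k$ and apply Lemma~\ref{lem:err}. The terms in $\mathsf M$ cancel because $18Q^2L^2\eta^2=1/2$, which leaves $\mathsf G\le72QL\tilde\Delta+36K\mathcal T$. Now use \eqref{eq:smooth} and $Q\le1+r+b\le2K$. If $n=N$ and $b=d$, every term that was bounded through Assumption~\ref{as:4} has coefficient zero.
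\end{IEEEproof}

\begin{remark}
For $S=\mathcal V$, $b=d$ and small $\mu$, the error is $\mathcal O((d/\sqrt N+D)L\Delta/T)$. The usual Chebyshev argument gives $D=\mathcal O(\log N/\sqrt{1-\rho})$. Compared with \cite{Mu}, the dimension is divided by $\sqrt N$ and the network cost becomes additive, as \cite{Fang,Luo} would lead one to expect. Smaller balls and batches give the further gains in \eqref{eq:psi}.
\end{remark}

\subsection{Chaining Local Obstacles}
Fix a smooth nondecreasing $\sigma:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $p=\lfloor d/2\rfloor$. Let $C_0\ge1$ be a universal constant, large enough for Lemmas \ref{lem:noisy} and \ref{lem:mark}.

\begin{definition}
Let $\tau\in\{1,\dots,T\}$, $0<\theta\le1\le\Lambda$ and $Z\ge0$. A \emph{$(\tau,\theta,\Lambda,Z)$-lock} consists of a number $\alpha\in(0,1]$ and random $C^2$ functions $g_1,\dots,g_N:\R^p\to\R$ and $\chi:\R^p\to[0,1]$. Put $g=\frac1N\sum_ig_i$. We require (K1) and (K2) to hold together with probability at least $1-1/(100T)$, and we require (K3).
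\begin{itemize}
\item[(K1)] $\|g\|_{C^2},\|\chi\|_{C^2}\le C_0$ and $\|g_i\|_{C^2}\le\Lambda$. Also $\frac1N\sum_i(|g_i-g|+\|\nabla g_i-\nabla g\|)^2\le Z^2$ everywhere.
\item[(K2)] For every $z$, if $\|\nabla g(z)+\alpha z\|\le\theta$ then $\chi(z)=1$.
\item[(K3)] Any $\tau$-round algorithm, run on the costs $g_i$, queries a point with $\chi\ne0$ with probability at most $1/(100T)$.
\end{itemize}
\end{definition}

The next lemma puts about $T/\tau$ locks in series. Progress is stored in a binary counter, which needs only $\mathcal O(\log^2(NT))$ coordinates. The heterogeneity does not grow with the number of locks.

\begin{lemma}\label{lem:chain}
If a $(\tau,\theta,\Lambda,Z)$-lock exists and $d\ge C\log^2(NT)$, then, with the convention $\zeta^2/0=\infty$,
\[
\mathcal R_T\ge c\,\theta^2\min\Big\{\frac{L\Delta\,\tau}{\Lambda T},\ \frac{\zeta^2}{Z^2}\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
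\emph{Construction.} Let $k=2^J$ be the least power of two that exceeds $\lceil T/\tau\rceil$, so that $k\le\min\{2T,4T/\tau\}$. Take a complete binary tree with leaves $1,\dots,k$ from left to right. For $s<k$, let $\nu(s)$ be the lowest common ancestor of $s$ and $s+1$. This lists every internal node exactly once.

The variables are $z\in\R^p$ and $w_1,\dots,w_J\in\R^{p_0}$, where $p_0=\lceil C\log(NT)\rceil$. Any other coordinates are unused. Give each leaf $s$ an independent lock $(g^s_i,\chi^s)$, and each internal node $\nu$ an independent uniform unit vector $e_\nu\in\R^{p_0}$, called its key. Write $\langle w\rangle=\sqrt{1+\|w\|^2}$ and
\[
\varphi_\ell(a)=\int_0^a\sigma(t)\,\sigma(\ell+2-t)\,dt .
\]
This function is nondecreasing, vanishes for $a\le0$, has slope $1$ on $[1,1+\ell]$ and is at most $\ell+2$. For a node $\nu$ of height $j\ge1$, put
\[
\ell_j=2^{j/2},\qquad a_\nu=\langle e_\nu,w_j\rangle-\tfrac12\langle w_j\rangle,\qquad \sigma_\nu=\sigma\big((a_\nu-1)/\ell_j\big).
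\]
Let $\epsilon=\theta/(5C_0)$, $R_0=2C_0+4$ and $R_j=2R_{j-1}+\ell_j+2$, so that $R_j\le C2^j$. Denote the left and right children of $\nu$ by $\nu0$ and $\nu1$, and define
\begin{align*}
\Phi_{s,i}&=g^s_i(z)-\epsilon\,\chi^s(z)\,\varphi_2(a_{\nu(s)}+2)\quad(s<k),\qquad \Phi_{k,i}=g^k_i(z),\\
\Phi_{\nu,i}&=(1-\sigma_\nu)\Phi_{\nu0,i}+\sigma_\nu(\Phi_{\nu1,i}-R_{j-1})-\varphi_{\ell_j}(a_\nu),\\
\phi_i&=\Phi_{\mathrm{root},i}+\frac\alpha2\|z\|^2+\frac\epsilon4\sum_{j=1}^J(\langle w_j\rangle-1).
\end{align*}
Dropping the index $i$ denotes the average over the agents. In the next two steps we assume that all locks satisfy (K1) and (K2).

\emph{Regularity.} By induction, $\Phi_\nu\in[C_0-R_j,C_0]$ at height $j$. Hence $\phi(0)-\inf\phi\le Ck$.

Let $\lambda_\nu$ be the product of the factors $\sigma_{\nu'}$ or $1-\sigma_{\nu'}$ along the path from the root to $\nu$. The weights at each height sum to $1$, and
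\[
\Phi_{\mathrm{root},i}=\sum_s\lambda_s\Phi_{s,i}-\sum_{\nu\text{ internal}}\lambda_\nu U_\nu,\qquad U_\nu=R_{j-1}\sigma_\nu+\varphi_{\ell_j}(a_\nu).
\]
We have $\|\nabla a_\nu\|\le3/2$, $\|\nabla^2a_\nu\|\le1/\langle w_j\rangle$, $a_\nu\le\langle w_j\rangle$ and $\sigma'(t)\le Ct_+$. Therefore $\|\nabla\sigma_\nu\|\le C/\ell_j$ and $\|\nabla^2\sigma_\nu\|\le C/\ell_j^2$. The value, gradient and Hessian of $U_\nu$ are thus bounded by $C\ell_j^2$, $C\ell_j$ and $C$.

Differentiate along a unit direction whose component in $w_j$ has norm $h_j$. Let $S_j^{(1)}$ and $S_j^{(2)}$ be the sums of $|\lambda_\nu'|$ and $|\lambda_\nu''|$ over height $j$. Both vanish at $j=J$, and the product rule gives
\[
S_{j-1}^{(1)}\le S_j^{(1)}+C\frac{h_j}{\ell_j},\qquad
S_{j-1}^{(2)}\le S_j^{(2)}+C\frac{h_j}{\ell_j}S_j^{(1)}+C\frac{h_j^2}{\ell_j^2}.
\]
So $S_j^{(1)}\le CB_j$ and $S_j^{(2)}\le CB_j^2$, where $B_j=\sum_{l>j}h_l/\ell_l\le C$. The leaves contribute at most $C\Lambda$ to the second derivative of $\Phi_{\mathrm{root},i}$. By Young's convolution inequality, the internal nodes contribute at most
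\[
C\sum_j(\ell_jB_j+h_j)^2=C\sum_j\Big(\sum_{l\ge j}2^{-(l-j)/2}h_l\Big)^2\le C .
\]
Hence $\phi_i$ is $C\Lambda$-smooth. The first recursion, applied to gradients, also gives $\sum_s\|\nabla\lambda_s\|\le C$. Since $\phi_i-\phi=\sum_s\lambda_s(g^s_i-g^s)$, Minkowski's inequality and (K1) bound the heterogeneity by $CZ$.

\emph{Stationary points.} We claim that
\begin{equation}\label{eq:end}
\|\nabla\phi\|\le\epsilon/20\quad\Longrightarrow\quad a_{\nu(k-1)}>1 .
\end{equation}
Fix a point with $\|\nabla\phi\|\le\epsilon/20$. Let $\nu$ be a node of height $j\ge1$ with $\lambda_\nu\equiv1$ near this point; the root is such a node. Locally, $\Phi_{\mathrm{root}}$ depends on $w_j$ only through $a_\nu$, so
\[
\nabla_{w_j}\phi=-t_\nu\nabla a_\nu+\frac\epsilon4\frac{w_j}{\langle w_j\rangle}.
\]
Writing $\nu=\nu(s)$, we have
\[
t_\nu=\varphi_{\ell_j}'(a_\nu)+\frac{\partial\sigma_\nu}{\partial a_\nu}\,(\Phi_{\nu0}-\Phi_{\nu1}+R_{j-1})+\epsilon\lambda_s\chi^s(z)\,\varphi_2'(a_\nu+2),
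\]
and all three summands are nonnegative. Since $\langle\nabla a_\nu,e_\nu\rangle\ge1/2$, the gradient has norm at least $t_\nu/2-\epsilon/4$. Thus $t_\nu<\epsilon$.

If $a_\nu\le-1$, then $\|w_j\|\ge1/4$ and $\langle\nabla a_\nu,w_j\rangle=a_\nu+1/(2\langle w_j\rangle)<0$. The radial derivative in $w_j$ would then be at least $\epsilon/(4\sqrt{17})>\epsilon/20$. Thus $a_\nu>-1$. Also, $t_\nu<1$ forces $a_\nu\notin[1,1+\ell_j]$. So $\sigma_\nu$ is locally $0$ or locally $1$, and one child of $\nu$ has weight locally $1$.

Descending in this way, we reach a leaf $s$ of weight locally $1$. The gradient in $z$ gives $\|\nabla g^s(z)+\alpha z\|\le\epsilon/20+4C_0\epsilon\le\theta$, so $\chi^s(z)=1$. If $s<k$, the path turned left at $\nu(s)$. Then $|a_{\nu(s)}|<1$ and $t_{\nu(s)}\ge\epsilon$, a contradiction. Hence $s=k$, which proves \eqref{eq:end}.

\emph{Information.} Divide the rounds into phases $s=1,\dots,\lceil T/\tau\rceil$ of length at most $\tau$; note that $s\le k-1$. Consider a modified run. In phase $s$, its answers are computed with $\chi^s$ replaced by $0$, and with $\sigma_\nu$ and $\varphi_{\ell_j}(a_\nu)$ replaced by $0$ at all nodes $\nu=\nu(s')$ with $s'\ge s$. All leaves after $s$ then have weight $0$. So an answer in phase $s$ has the form $\lambda(w)g^s_i(z)+\kappa_i(z,w)$, where the functions $\lambda$ and $\kappa_i$ are determined by the locks and keys of index less than $s$.

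Condition on those locks and keys and on the seed. Phase $s$ becomes an algorithm of at most $\tau$ rounds run on the lock $s$. By (K3), it queries a point with $\chi^s\neq0$ with probability at most $1/(100T)$.

The queries of phase $s$ are also independent of $e_{\nu(s')}$ for every $s'\ge s$. By the spherical cap bound, each of them has $a_{\nu(s')}>0$ with probability at most $e^{-p_0/8}$. The same holds for the output and the key $e_{\nu(k-1)}$.

The total probability of these events and of a failure of (K1) or (K2) is at most $2k/(100T)+(2NT+1)ke^{-p_0/8}\le1/2$. Outside them, every modified answer is the true answer, so the two runs coincide. The output then has $\|\nabla\phi\|>\epsilon/20$ by \eqref{eq:end}.

\emph{Scaling.} Let $f_i(x)=\gamma\ell\,\phi_i(x/\ell)$, where $\gamma^2=c\min\{L\Delta/(\Lambda k),\zeta^2/Z^2\}$ and $\ell=C\Lambda\gamma/L$. With probability at least $1/2$, these costs satisfy Assumptions \ref{as:1}--\ref{as:4} and $\|\nabla F(\hat x)\|\ge\gamma\epsilon/20$. Averaging over the instance gives the result.
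\end{IEEEproof}

\subsection{Two Locks}
In any dimension, define $\pi(z)=\frac z{\|z\|}\int_0^{\|z\|}\sigma(11-t)\,dt$ and $\pi(0)=0$. This smooth map is the identity for $\|z\|\le10$, is $1$-Lipschitz, has norm at most $11$, and has second derivative bounded by $C$.

Both constructions use the finite speed of information. Fix the seed. A query of agent $o$ in round $t\le\tau$ depends only on earlier queries made by agents $i$ in rounds up to $t-\dist(o,i)$, and those queries depend only on one another. It is therefore the last query of a sequential procedure that makes at most $2\tau n(\tau-1)$ queries, all to agents in $\B(o,\tau-1)$. We call this procedure the \emph{history} of the query.

\begin{lemma}\label{lem:noisy}
Let $c_1=10^{-5}$, $0\le\varsigma\le\sqrt N$, $\tau\le T$ and $d\ge C\log(NT)$. If $\tau\,n(\tau-1)\le c_1(1+\varsigma^2)p$, then a $(\tau,\frac18,C(1+\varsigma),C\varsigma)$-lock exists.
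\end{lemma}
\begin{IEEEproof}
Let $v,\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I/p)$ vectors, and let $\bar\xi$ be the average of the $\xi_i$. Put $\alpha=1$ and
\[
g_i(z)=-\langle v+\varsigma\xi_i,\pi(z)\rangle,\qquad \chi(z)=\sigma\big(4\langle v,\pi(z)\rangle-1\big).
\]
Except with probability $CNe^{-cp}$, the vectors $v$, $\xi_i$ and $\varsigma\bar\xi$ have norm at most $2$, and $\langle v,v+\varsigma\bar\xi\rangle\ge3/4$. This gives (K1). If $\|\nabla g(z)+z\|\le1/8$, then $\|z\|<10$, so $\|z-v-\varsigma\bar\xi\|\le1/8$ and $\langle v,z\rangle\ge1/2$. This gives (K2).

For (K3), fix a query $z$. Its history observes linear functionals of the vectors $v+\varsigma\xi_i$. By Gram--Schmidt, we may assume that the directions used for each agent are orthonormal. Given $v$ and the past, an observation in direction $e$ then has law $\mathcal N(\langle v,e\rangle,\varsigma^2/p)$. Hence the posterior of $v$ is Gaussian with a covariance $\Sigma\preceq I/p$. Each observation lowers $\operatorname{tr}\Sigma$ by
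\[
\frac{\|\Sigma e\|^2}{e^\top\Sigma e+\varsigma^2/p}\le\frac1p\cdot\frac{e^\top\Sigma e}{e^\top\Sigma e+\varsigma^2/p}\le\frac1{(1+\varsigma^2)p},
\]
or by $0$ if the denominator vanishes. So $\operatorname{tr}\Sigma\ge1-2c_1$ when $z$ is chosen.

Write $v=\hat v+\omega$, where $\hat v$ is the posterior mean at that time. By Gaussian concentration, except with probability $Ce^{-cp}$,
\[
\|v\|^2\le1+c_1,\qquad\|\omega\|^2\ge1-3c_1,\qquad|\langle\hat v,\omega\rangle|\le c_1\|\hat v\|,\qquad|\langle\pi(z),\omega\rangle|\le1/8 .
\]
The first three bounds give $\|\hat v\|^2-2c_1\|\hat v\|\le4c_1$, and so $\|\hat v\|\le1/88$. Thus $\langle v,\pi(z)\rangle\le1/4$ and $\chi(z)=0$. A union bound over the $2N\tau$ queries proves (K3).
\end{IEEEproof}

The second lock must force communication even when $Z\ll1$. In that case a descent direction can be hidden from only a small fraction of the agents at any one point, while the algorithm may work everywhere in the graph at once. We therefore add a faint random mark to the first direction seen in each region. A short chain amplifies the mark until the function can read it from the query point. The last direction is then hidden only from the agents near the marked region.

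We need a smooth maximum that ignores small entries exactly. We use the threshold of the entmax map \cite{Peters}.

\begin{lemma}\label{lem:sm}
Let $P=3+\lceil\log M\rceil$. For $s\in\R^M$, let $\sm(s)$ be the solution $t$ of $\sum_j(s_j-t)_+^P=1$, and put $\lambda_j(s)=(s_j-\sm(s))_+^P$. These functions are $C^2$ and have the following properties.
\begin{itemize}
\item[(a)] $\max_js_j-1\le\sm(s)\le\max_js_j$ and $\sm(s+t\mathbf 1)=\sm(s)+t$. Both $\nabla\sm$ and $\lambda$ are probability vectors.
\item[(b)] If $s_j\le\max_ls_l-1$, then $\lambda_j=0$. Deleting such entries, with $P$ kept fixed, does not change $\sm(s)$.
\item[(c)] $\sum_j\|\nabla\lambda_j\|_1\le CP$. Along any direction $h$ with $\|h\|_\infty\le1$, we have $|\sm''|\le CP$ and $\sum_j|\lambda_j''|\le CP^2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Put $t=\sm(s)$ and $x_j=(s_j-t)_+\in[0,1]$. By H\"older's inequality, $1\le\sum_jx_j^{P-1}\le\sum_jx_j^{P-2}\le M^{2/P}\le e^2$. The implicit function theorem gives smoothness. Differentiating the defining equation along $h$ gives
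\[
\sum_jx_j^{P-1}(h_j-t')=0,\qquad t''\sum_jx_j^{P-1}=(P-1)\sum_jx_j^{P-2}(h_j-t')^2 .
\]
So $\nabla\sm$ is a probability vector, $|t'|\le1$ and $|t''|\le4e^2P$. The rest of (c) follows from
\[
\lambda_j'=Px_j^{P-1}(h_j-t'),\qquad \lambda_j''=P(P-1)x_j^{P-2}(h_j-t')^2-Px_j^{P-1}t''.
\]
The remaining claims follow directly from the defining equation.
\end{IEEEproof}

\begin{lemma}\label{lem:mark}
Let $\tau\le T$, and let $V_1,\dots,V_M$ partition $\mathcal V$. Suppose that every ball of radius $\tau$ meets at most $q$ cells, and that each set $V_j^+=\{i:\dist(i,V_j)\le2\tau\}$ has at most $n<N$ members. Let $Z^2\ge n/(N-n)$ and $H=q\log(2M)+\log(2+1/Z)$. If
\[
d\ge Cq^2(1+Z^{-2})\log(2+1/Z)\log(NT),
\]
then a $\big(\tau,\ c/H,\ CHN/(N-n),\ CZ\big)$-lock exists.
\end{lemma}
\begin{IEEEproof}
\emph{Construction.} Put $\delta_l=0.01\cdot1.001^{\,l-m}$ for $0\le l\le m$, where $m\ge1$ is the least integer with $\delta_0\le Z$. Then $\delta_0\ge c\min\{1,Z\}$ and $m\le C\log(2+1/Z)\le C\log N$. Split $z$ into blocks $z_0,\dots,z_{m+1}$ of dimension $p'=\lfloor p/(m+2)\rfloor$, leaving any remainder unused, and write $\hat z_l=\pi(z_l)$.

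Draw independent $\mathcal N(0,I/p')$ vectors $v_0,\dots,v_{m+1}$ and $\xi_{j,l}$, for $1\le j\le M$ and $0\le l\le m$. Define
\[
u_{j,l}=v_l+\delta_l\xi_{j,l},\qquad s_{j,l}=\langle u_{j,l},\hat z_l\rangle .
\]
For $1\le l\le m$, put
\[
S_{j,l}=s_{j,l}+s_{j,l-1},\qquad\gamma_l=\frac{\delta_{l-1}^2}{32q},\qquad A_l=\gamma_l\sm\big((S_{j,l}/\gamma_l)_j\big).
\]
Let $\lambda=\lambda((S_{j,m}/\gamma_m)_j)$ and $\psi(t)=\int_0^t\sigma(4s-1)\,ds$. Thus $\psi=0$ for $t\le1/4$ and $\psi'=1$ for $t\ge1/2$. Let
\[
\omega_{ij}=\frac N{N-|V_j^+|}\,\mathbf 1_{i\notin V_j^+}.
\]
For each $j$, these weights have mean $1$ and variance at most $Z^2$ over a uniformly random agent $i$. Let $j(i)$ be the index of the cell of $i$, and let $c_2\le1/10$ be a small universal constant. Define
\begin{align*}
G_i&=-s_{j(i),0}-\sum_{l=1}^m\psi(A_l)-W\sum_j\lambda_j\omega_{ij},\qquad W=c_2\,\psi'(A_m)\,\langle v_{m+1},\hat z_{m+1}\rangle,\\
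\chi&=\sigma\big(4\langle v_{m+1},\hat z_{m+1}\rangle/c_2-1\big).
\end{align*}
The lock is $g_i=G_i/H$, with $\alpha=1/H$. The average of the $G_i$ is
\[
G=-\frac1N\sum_is_{j(i),0}-\sum_{l=1}^m\psi(A_l)-W .
\]
Except with probability $CNme^{-cp'}$, all the Gaussian vectors $v_l,\xi_{j,l}$ have norm in $[0.99,1.01]$. On this event, $\|u_{j,l}\|\le1.1$, $\langle u_{j,l},u_{j',l}\rangle\ge0.9$ and $|s_{j,l}|\le13$. We verify (K1) and (K2) on this event.

\emph{Property (K1).} By Lemma~\ref{lem:sm}(a), $A_l$ and $\nabla A_l$ are bounded by $C$. The common part $\langle v_l,\hat z_l\rangle+\langle v_{l-1},\hat z_{l-1}\rangle$ of the $S_{j,l}$ can be moved outside $\sm$. What remains of $S_{j,l}$ has first and second derivatives at most $C\delta_l$. Lemma~\ref{lem:sm}(c) therefore gives
\[
\|\nabla^2A_l\|\le C+CP\delta_l^2/\gamma_l\le CPq,\qquad\sum_j\|\nabla\lambda_j\|\le CPq,
\]
and $\sum_j|\lambda_j''|\le CP^2q^2$ along unit directions of $z$. Each $A_l$ involves only two adjacent blocks. Hence $\|G\|_{C^2}\le C(m+Pq)\le CH$ and $\|G_i\|_{C^2}\le CH^2N/(N-n)$. Clearly $\|\chi\|_{C^2}\le C$. Finally,
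\[
G_i-G=-\delta_0\Big\langle\xi_{j(i),0}-\frac1N\sum_{i'}\xi_{j(i'),0},\ \hat z_0\Big\rangle-\sum_j(\omega_{ij}-1)\lambda_jW .
\]
By Minkowski's inequality, the value and the gradient of this difference have root mean square over $i$ at most $C\delta_0+CPqZ\le CHZ$. Dividing by $H$ gives (K1).

\emph{Property (K2).} Choose $c_2$ so small that $\|\nabla W\|\le0.05$, and suppose that $\|\nabla G(z)+z\|\le c_2/10$. Each block of $\nabla G$ has norm at most $3$, so $\pi$ is the identity near every $z_l$.

Put $t_0=1$, $t_{m+1}=0$, and $t_l=\psi'(A_l)$ for $1\le l\le m$. For $l\le m$, the block $z_l$ lies within $0.06$ of a nonnegative combination of the vectors $u_{j,l}$ with total weight $t_l+t_{l+1}$. Hence $s_{j,l}\ge0.9\,t_l-0.07$ for all $j$. If $t_{l-1}=1$, then $A_l\ge0.76-\gamma_l\ge1/2$, and so $t_l=1$. By induction, $t_m=1$. Therefore $\|z_{m+1}-c_2v_{m+1}\|\le c_2/10$, which gives $\chi(z)=1$. This is (K2) with $\theta=c_2/(10H)$.

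\emph{Property (K3).} Fix a query of an agent $o$. Let $\mathcal J$ index the cells that meet $\B(o,\tau)$, and let $A_l^{\mathcal J}$ be $A_l$ computed from the entries in $\mathcal J$ only. Run the history of the query with $G_i$ replaced by
\[
G_i^{\mathcal J}=-s_{j(i),0}-\sum_{l=1}^m\psi(A_l^{\mathcal J}).
\]
All queries of this modified history are functions of $\mathcal U=(u_{j,l})_{j\in\mathcal J,\,l\le m}$.

Let $\bar u_l$ and $\bar s_l$ denote averages over $j\in\mathcal J$, and put $\kappa_l=\delta_l^2/(|\mathcal J|+\delta_l^2)\ge\delta_l^2/(2q)$. Given $\mathcal U$, the vector $v_l$ has law $\mathcal N((1-\kappa_l)\bar u_l,\kappa_lI/p')$. Hence at each query and for each $j\notin\mathcal J$, the score $s_{j,l}$ is conditionally Gaussian with mean $(1-\kappa_l)\bar s_l$ and variance at most $C\delta_l^2/p'$. Also, $v_{m+1}$ is independent of $\mathcal U$. So each of the inequalities
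\begin{equation}\label{eq:good}
s_{j,l}\le(1-\kappa_l)\bar s_l+\kappa_l/100\quad(j\notin\mathcal J),\qquad\langle v_{m+1},\hat z_{m+1}\rangle\le c_2/4
\end{equation}
fails with probability at most $\exp(-cp'\delta_0^2/q^2)$. By the hypothesis on $d$, a union bound shows the following with probability at least $1-1/(100T)$. The norm bounds hold, and \eqref{eq:good} holds at every query of each of the $2N\tau$ modified histories.

Work on this event. Fix a query and $1\le l\le m$, and write $\kappa=\kappa_{l-1}$ and $S^*=\max_{j\in\mathcal J}S_{j,l}\ge\bar s_l+\bar s_{l-1}$. Since $\kappa\le\kappa_l\le1.0021\kappa$ and $|\bar s_l|\le13$, every $j\notin\mathcal J$ satisfies
\[
S_{j,l}\le(1-\kappa)(\bar s_l+\bar s_{l-1})+13(\kappa_l-\kappa)+\frac{\kappa_l+\kappa}{100}\le(1-\kappa)S^*+\frac\kappa{16}.
\]
If $S^*<1/8$, then all entries are at most $1/8$, so $\psi$ and $\psi'$ vanish at both $A_l$ and $A_l^{\mathcal J}$. If $S^*\ge1/8$, then $S_{j,l}\le S^*-\kappa/16\le S^*-\gamma_l$ for $j\notin\mathcal J$. By Lemma~\ref{lem:sm}(b), it follows that $A_l=A_l^{\mathcal J}$ and, when $l=m$, that $\lambda$ is supported on $\mathcal J$.

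For $i\in\B(o,\tau)$ and $j\in\mathcal J$ we have $i\in V_j^+$, so $\omega_{ij}=0$. In both cases, then, $G_i=G_i^{\mathcal J}$ at the query. By induction, the modified history is the true one, and \eqref{eq:good} gives $\chi=0$ at its last query.
\end{IEEEproof}

\subsection{The Minimax Rate}
We use the sparse partition theorem of Jia \textit{et al.} \cite{Jia}; see also \cite{Filtser}. It provides a universal constant $C_1$ with the following property. For every metric space on $N\ge2$ points and every $\tau>0$, there is a partition into cells of diameter at most $C_1\tau\log N$ such that every ball of radius $\tau$ meets at most $C_1\log N$ cells.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be any connected graph, let $L,\Delta,\zeta>0$ and $T\ge8(d+D)$, and let $\Psi_T$ be given by \eqref{eq:psi}.
\begin{itemize}
\item[(a)] $\mathcal R_T\le C\Psi_T$, and Algorithm~\ref{alg} attains this bound.
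\item[(b)] If $d\ge C\min\{N,\,1+\Psi_T/\zeta^2\}\log^4(NT)$, then $\mathcal R_T\ge c\,\Psi_T/\log^8N$.
\item[(c)] Let $d\ge C\log^2(NT)$. Then $\mathcal R_T\ge c\,\Psi_T$ if $D\le1+d/N$. The same holds if $\mathcal G$ is a cycle or a two-dimensional square torus and $\Psi_T\le\zeta^2$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Put $\Gamma=L\Delta/T$ and $\varsigma=\min\{\sqrt N,(N\zeta^2/(\Gamma d))^{1/3}\}$. The second minimum in \eqref{eq:psi} equals $\Gamma d\varsigma/N$. Denote the first by $\Psi^{\rm net}$.

\emph{Part (a).} Take the minimizing ball, let $n$ be its size and $r$ its radius, and choose $\mu^2\le\Psi_T/(L^2d)$. For any $b\le d$, the integer $K=\lfloor(T-b-r)/3\rfloor$ satisfies $K\ge T/8\ge b+r$.

If $n\le N/2$, take $b=\min\{d,\lceil24d/n\rceil\}$. Then $\sqrt{db/n}\le C(1+d/n)$ and $N(d-b)/(n^2b)\le(N-n)/n$.

If $n>N/2$, take $b=\min\{d,\lceil24(1+\varsigma^2)d/n\rceil\}$. Then $\sqrt{db/n}\le C(1+d/n+d\varsigma/N)$. The middle term of $\mathcal T$ vanishes if $b=d$. If $b<d$, then $\varsigma<\sqrt N$, and that term is at most $\zeta^2/\varsigma^2=\Gamma d\varsigma/N$.

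In both cases, Lemma~\ref{lem:dyn} and Theorem~\ref{thm:upper} give (a).

\emph{The cost of queries.} Let $r_0$ minimize $1+r+d/n(r)$, and let $\tau_0$ be the minimum. Let $\tau$ be the largest integer with $\tau n(\tau-1)\le c_1p$; then $1\le\tau\le d\le T$. Maximality gives $d/n(\tau)\le C\tau$, so $\tau_0\le C\tau$. Lemma~\ref{lem:noisy} with noise level $0$ and Lemma~\ref{lem:chain} give $\mathcal R_T\ge c\Gamma\tau_0$.

If $\varsigma<1$, then $d\varsigma/N\le\tau_0$. If $\varsigma\ge1$, apply the same lemmas with noise level $\varsigma$ and $\tau=\max\{1,\lfloor c_1\varsigma^2p/N\rfloor\}\le d$. They give $\mathcal R_T\ge c\min\{\Gamma d\varsigma/N,\zeta^2/\varsigma^2\}=c\,\Gamma d\varsigma/N$. Thus, whenever $d\ge C\log^2(NT)$,
\begin{equation}\label{eq:query}
\mathcal R_T\ge c\,\Gamma\,(\tau_0+d\varsigma/N).
\end{equation}

\emph{The cost of communication.} For $r\ge1$ with $n(r)<N$, let
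\[
E_r=\min\Big\{\Gamma r\,\frac{N-n(r)}N,\ \frac{N-n(r)}{n(r)}\,\zeta^2\Big\}.
\]
We claim that, under the hypothesis of (b),
\begin{equation}\label{eq:comm}
\mathcal R_T\ge c\min\{E_r,\Psi_T\}/\log^7N .
\end{equation}
Let $\tau=\lfloor r/(C_1\log N+2)\rfloor$. If $\tau=0$, the claim follows from \eqref{eq:query}. Otherwise, take a sparse partition at scale $\tau$. Each $V_j^+$ lies in a ball of radius $r$, so it has at most $n(r)$ members. Put $Z^2=\max\{n(r)/(N-n(r)),\ \zeta^2/\Psi_T\}$. Then $1+Z^{-2}\le\min\{N,1+\Psi_T/\zeta^2\}$ and $H\le C\log^2N$. Lemmas \ref{lem:mark} and \ref{lem:chain} apply, and they give \eqref{eq:comm}.

\emph{Part (b).} Let $E$ be the largest of $\Gamma\tau_0$ and the numbers $E_r$. By \eqref{eq:query} and \eqref{eq:comm}, it suffices to show that $\Psi^{\rm net}\le CE\log N$.

Let $r^*$ be the least $r\ge r_0$ with $\zeta^2(N-n(r))/n(r)\le E$. Since $E_r\le E$,
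\begin{equation}\label{eq:tail}
\Gamma r\,(N-n(r))\le NE\qquad(r_0\le r<r^*).
\end{equation}
Every ball with $|S|\ge n(r^*)$ satisfies $\Gamma(1+d/|S|)\le E$ and $\zeta^2(N-|S|)/|S|\le E$. It remains to find such a ball with $\Gamma\bar D_S\le CE\log N$.

Let $r_1$ be the least $r\ge r_0$ with $n(r)>N/2$; note that $r_1\ge1$. Put $r_2=\min\{r_1,r^*\}$. Either $r_2=r_0$, or \eqref{eq:tail} applies at $r_2-1$ with $n(r_2-1)\le N/2$. In both cases $\Gamma r_2\le3E$. If $r_2=r^*$, a largest ball of radius $r^*$ suffices.

Otherwise $r_2=r_1<r^*$. Let $o$ be the center of a largest ball of radius $r_1$. For $r\ge r_1$, a largest ball of radius $r$ meets $\B(o,r_1)$, because each contains more than half of the agents. Hence $|\B(o,3r)|\ge n(r)$. For $S=\B(o,3r^*)$ we get $|S|\ge n(r^*)>N/2$ and, by \eqref{eq:tail},
\[
\Gamma\bar D_S\le\frac{2\Gamma}N\sum_{t=0}^{3r^*-1}\big(N-|\B(o,t)|\big)
\le6\Gamma r_1+\frac{6\Gamma}N\sum_{r=r_1}^{r^*-1}\big(N-n(r)\big)\le CE\log N .
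\]

\emph{Part (c).} The choice $S=\mathcal V$ gives $\Psi^{\rm net}\le\Gamma(\tau_0+D)$. So \eqref{eq:query} suffices when $D\le1+d/N$, and also when $D$ is bounded by a constant.

Consider a cycle or torus of side $\ell\ge32$, so that $D\le\ell$. Cut the first coordinate into four nearly equal arcs and take $\tau=\lfloor\ell/32\rfloor$. Each $V_j^+$ has at most $\lfloor N/2\rfloor$ members, so Lemma~\ref{lem:mark} applies with $M=q=4$ and $Z=1$. Lemma~\ref{lem:chain} gives $\mathcal R_T\ge c\min\{\Gamma D,\zeta^2\}\ge c\min\{\Gamma D,\Psi_T\}$. Together with \eqref{eq:query}, this proves (c).
\end{IEEEproof}

\begin{remark}
When the attainable error is below the heterogeneity level, that is, $\Psi_T\le\zeta^2$, part (b) needs only polylogarithmic dimension. Dimension $CN\log^4(NT)$ suffices for all $\zeta$. We have not optimized the powers of the logarithms.
\end{remark}

\section{Analytical Examples}
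We report no numerical experiments. The two examples below relate the results to \eqref{eq:su} and to the bounds for unrestricted heterogeneity.

\subsection{The Error Floor of ZO-MGT}
By \cite[Algorithm 1 and Lemma 1]{Su}, the network averages of ZO-MGT satisfy, for $k\ge1$,
\[
\bar x_{k+1}-\bar x_k=\beta(\bar x_k-\bar x_{k-1})-\eta(1-\beta)\bar g_k .
\]
Here $\bar g_k$ is the average of the estimates $\mu^{-1}[f_i(x_{k,i}+\mu u)-f_i(x_{k,i})]u$, each with an independent Rademacher vector $u$.

\begin{proposition}\label{prop:mgt}
Let $N$ be even, $d\ge2$ and $\eta L=(1-\sqrt\beta)/(1+\sqrt\beta)$. There are costs satisfying Assumptions \ref{as:1}--\ref{as:4} for which, for every $\mu>0$, ZO-MGT has
\[
\liminf_{k\to\infty}\E\|\nabla F(\bar x_k)\|^2\ge\frac{(1-\beta)(d-1)\zeta^2}{16N}.
\]
\end{proposition}
\begin{IEEEproof}
Take $f_i(x)=\frac L2\sum_{j<d}x_j^2\pm\zeta x_d$, with each sign used by half of the agents. Let $X_k$ consist of the first $d-1$ entries of $\bar x_k$. The corresponding part of $\bar g_k$ is $LX_k+\xi_k$, where the $\xi_k$ are martingale differences. Entry $j<d$ of a local estimate contains the term $\pm\zeta u_du_j$, which is orthogonal to its other terms. Hence $\E\|\xi_k\|^2\ge(d-1)\zeta^2/N$.

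With the given step size,
\[
X_{k+1}=2\sqrt\beta\,X_k-\beta X_{k-1}-\eta(1-\beta)\xi_k .
\]
For $1\le t<k$, the coefficient of $\xi_{k-t}$ in $X_k$ is therefore $-\eta(1-\beta)t\beta^{(t-1)/2}$. Since $\sum_{t\ge1}t^2\beta^{t-1}=(1+\beta)/(1-\beta)^3$, orthogonality gives
\[
\liminf_{k\to\infty}L^2\,\E\|X_k\|^2\ge\frac{(\eta L)^2}{1-\beta}\cdot\frac{(d-1)\zeta^2}N .
\]
Finally, $\|\nabla F(\bar x_k)\|=L\|X_k\|$ and $\eta L\ge(1-\beta)/4$.
\end{IEEEproof}

For $\beta$ close to $1$, these parameters meet the hypotheses of \cite[Theorem 1]{Su}. Taking $\mu$ small then contradicts \eqref{eq:su}. In that proof the noise term is weighted by $\eta/(1-\beta)$, but it is carried forward with the weight $\eta$.

\subsection{The Cycle}
On a cycle, a ball with $n$ agents has $1+\bar D_S\asymp n$. For $d\le N^2$, minimizing over $n$ in \eqref{eq:psi} gives
\[
\Psi_T\asymp\frac{\sqrt d\,L\Delta}T+\min\Big\{\zeta\sqrt{\frac{NL\Delta}T},\ \frac{NL\Delta}T\Big\}
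+\min\Big\{\frac{dL\Delta}{\sqrt N\,T},\ \Big(\frac{d\zeta L\Delta}{NT}\Big)^{2/3}\Big\}.
\]
In particular,
\[
\Psi_T\asymp\zeta\sqrt{NL\Delta/T}\qquad\text{when}\qquad\frac dN\le\frac{\zeta^2T}{L\Delta}\le N .
\]
In this window, Algorithm~\ref{alg} improves on the rate $NL\Delta/T$ of the unrestricted problem by a factor of up to $N/\sqrt d$. Under the conditions of Theorem~\ref{thm:main}(b), the rate $T^{-1/2}$ is optimal there up to logarithms, even though the error exceeds $\zeta^2$. After the window, the full cost $NL\Delta/T$ is unavoidable.

\section{Conclusion}
We have characterized the cost of bounded gradient heterogeneity for distributed optimization with two function values per round. Recursive estimation on a well-chosen ball attains the error \eqref{eq:psi}. Under the conditions of Theorem~\ref{thm:main}, no algorithm does better by more than a power of $\log N$. Three questions remain open: the exact logarithmic factors on general graphs, the optimal error when $d$ or $T$ lies below the thresholds of that theorem, and whether \eqref{eq:psi} can be attained by gossip alone or without knowledge of $\zeta$.

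\end{document}
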